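\documentclass[envcountsect, envcountsame]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\ensuremath{\mathbf{E}}}
\newcommand{\vbl}{\ensuremath{{\rm vbl}}}

\begin{document}
\pagestyle{headings}
\title{Unsatisfiable Linear $k$-CNFs Have $\Omega(4^k\log^2 k)$ Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  A CNF formula is {\em linear} if no two of its clauses share more
  than one variable. The least number $f(k)$ of clauses in an
  unsatisfiable linear $k$-CNF was known to lie in
  $\Omega(4^k/k^2)\cap O(k^24^k)$. We prove that
  $f(k)\geq(\frac14-o(1))\,4^k\ln^2k$ as $k\to\infty$. The bound holds
  even if clauses are only forbidden to share two {\em literals}. We
  also show that, for large $k$, such a formula is satisfiable
  whenever each literal occurs at most $2^{k-1}(\ln k-18\ln\ln k)$
  times. Hence linearity raises the number of occurrences needed for
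  unsatisfiability by a factor of $\Omega(k\log k)$, which answers a
  question of Scheder.
\end{abstract}

\section{Introduction}

A {\em literal} is a Boolean variable $x$ or its negation $\bar x$. We
view a clause $C$ as a set of literals over distinct variables, and
write $\vbl(C)$ for the set of these variables. A CNF is a finite set
of clauses, and in a $k$-CNF all clauses have exactly $k$ literals. An
assignment {\em violates} a clause if it makes all its literals false.
A CNF is {\em satisfiable} if some assignment violates none of its
clauses.

A CNF is {\em linear} if distinct clauses $C,D$ always have
$|\vbl(C)\cap\vbl(D)|\leq1$, and {\em weakly linear} if they always
have $|C\cap D|\leq1$. Linear formulas are weakly linear. We study
$f(k)$, the least number of clauses in an unsatisfiable linear
$k$-CNF.\\

\textbf{Examples:} The formula $\{\{x,y,z\},\{\bar x,u,v\}\}$ is
linear. The formula $\{\{x,y,z\},\{\bar x,\bar y,z\}\}$ is only weakly
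linear.

\subsection*{Previous Results}

Porschen, Speckenmeyer and Randerath~\cite{psr} asked whether $f(k)$ is
finite for all $k$. This was confirmed by Scheder~\cite{s07} and by
Porschen, Speckenmeyer and Zhao~\cite{psz}. The paper~\cite{s07} also
gives the bounds $f(k)\in\Omega(k2^k)\cap O(k^44^k)$. Scheder later
improved them~\cite{s08,s10} to
\begin{equation}\label{eq-known}
\frac{4^k}{8e^2(k-1)^2} \ < \ f(k) \ \leq \ 4k^24^k\ ,
\end{equation}
where the lower bound also covers weakly linear formulas. To our
knowledge, these are the best published bounds.

The lower bound in (\ref{eq-known}) uses the fact that every
unsatisfiable $k$-CNF has a variable with $\Omega(2^k/k)$ occurrences.
For general formulas this is optimal: Gebauer, Szab\'o and
Tardos~\cite{gst} showed that the threshold is $(2/e+o(1))2^k/k$.
Scheder~\cite[Section 5]{s10} asked whether the threshold is
significantly larger for linear formulas.

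The analogous problem for $2$-coloring linear $k$-uniform hypergraphs
goes back to Erd\H{o}s and Lov\'asz~\cite{el}. It corresponds to the
weakly linear formulas that have one positive and one negative clause
for each edge. For this special sign pattern, Kozik and
Shabanov~\cite{ks} proved the lower bounds $\Omega(2^k)$ on the maximum
degree and $\Omega(4^k)$ on the number of edges.

\subsection*{Our Contribution}

We show that for all sufficiently large $k$, every weakly linear
$k$-CNF with at most $4^{k-1}(\ln k-18\ln\ln k)^2$ clauses is
satisfiable (Theorem~\ref{thm-main}). In particular,
$$
f(k)\ \geq\ \left(\tfrac14-o(1)\right)4^k\ln^2k\ .
$$
This improves the lower bound in (\ref{eq-known}) by a factor of order
$k^2\ln^2k$. The ratio between the upper and the lower bound drops from
$\Theta(k^4)$ to $\Theta(k^2/\ln^2k)$. For large $k$ we also show that
a weakly linear $k$-CNF of any size is satisfiable if each literal
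occurs at most $2^{k-1}(\ln k-18\ln\ln k)$ times
(Theorem~\ref{thm-degree}). This answers Scheder's question.

The proof has three steps. First, we bound the number of occurrences by
setting aside the most frequent literals of every clause. This refines
the trimming argument of~\cite{el,s10}. Second, we fix most variables
at random, in such a way that the remaining formula has no short
cycles. Sampling has been used to remove short cycles from linear
hypergraphs in~\cite{dlr,fm,dmv}. Third, we repair a random assignment
of the remaining formula, mostly by flipping variables on which no
clause relies. That idea comes from Coja-Oghlan's algorithm for random
formulas~\cite{co}. Our formula is not random and its signs are
arbitrary, so we add extra flips that keep every variable unbiased,
similar to the equalizing coin flips of the semi-random
method~\cite{mr}. As in~\cite{ks}, no variable changes its value twice.

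\section{Preliminaries}

Erd\H{o}s and Lov\'asz remove one vertex of largest degree from every
edge. Removing several gives a better constant.

\begin{lemma}\label{lem-core}
  Let $F$ be a weakly linear $k$-CNF with $m$ clauses, and let
  $1\leq h<k$. One can choose in every clause $C$ a {\em core}
  $C^\circ\subseteq C$ of size $k-h$ such that every literal lies in at
  most $\sqrt{m(1+1/h)}$ cores.
\end{lemma}

\textbf{Proof.} Obtain $C^\circ$ by removing from $C$ the $h$ literals
that occur most often in $F$, breaking ties arbitrarily. Suppose a
literal lies in $d\geq1$ cores, and let $U$ be the set of literals
removed from these $d$ clauses. Weak linearity gives $|U|=hd$. Each
literal of $U$ occurs at least $d$ times in $F$, so
$I:=\sum_{C\in F}|C\cap U|\geq d|U|=hd^2$. Two literals lie in at most
one common clause. By the Cauchy--Schwarz inequality,
$$
\frac{I^2}{m}\ \leq\ \sum_{C\in F}|C\cap U|^2\ \leq\ I+|U|^2\ .
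$$
Dividing by $I^2$ yields $1/m\leq1/(hd^2)+1/d^2$. $\hfill\Box$\\

We need a form of the Lov\'asz Local Lemma~\cite{el} in which a bad
event may be estimated through moments. It follows from the usual
induction; compare~\cite[Theorem 2.1]{hss}. Let $(\xi_x)_{x\in V}$ be
finitely many independent random variables, and let $0<\delta<1$. Call
a probability measure $Q$ on the same space {\em $\delta$-smooth} if
$$
\E_Q[Z]\ \leq\ (1-\delta)^{-N}\,\E[Z]
$$
whenever $Z\geq0$ is a function of $N$ of the $\xi_x$.

\begin{lemma}\label{lem-lll}
  Let $\mathcal B$ be a finite family of events, each $B\in\mathcal B$
  being determined by the $\xi_x$ with $x$ in a nonempty set $\vbl(B)$.
  Suppose there are numbers $\gamma_B\geq0$ such that
  \begin{itemize}
  \item[(i)] $\sum_{B:\,x\in\vbl(B)}\gamma_B\leq\delta$ for every $x\in V$,
  \item[(ii)] $Q(B)\leq\gamma_B$ for every $B\in\mathcal B$ and every
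    $\delta$-smooth $Q$.
  \end{itemize}
  Then with positive probability no event of $\mathcal B$ occurs.
\end{lemma}

\textbf{Proof.} For $S\subseteq\mathcal B$, let $A_S$ be the event that
no member of $S$ occurs. We show by induction on $|S|$ that
$\Pr(A_S)>0$ and that $\Pr(\,\cdot\mid A_S)$ is $\delta$-smooth. This
is clear for $S=\emptyset$. Otherwise let $S'\subseteq S$, and add the
members of $S\setminus S'$ to $S'$ one at a time. The induction
hypothesis and (ii) give
$$
\Pr(A_S\mid A_{S'})\ \geq\prod_{B\in S\setminus S'}(1-\gamma_B)\ >\ 0\ ,
$$
and in particular $\Pr(A_S)>0$. Now let $Z\geq0$ depend on $N$
variables, and let $S'$ consist of those $B\in S$ for which $\vbl(B)$
contains none of them. By (i), the product above is at least
$(1-\delta)^N$. Since $Z$ is independent of $A_{S'}$, we get
$\E[Z\mid A_S]\leq\E[Z\mid A_{S'}]/\Pr(A_S\mid A_{S'})
\leq(1-\delta)^{-N}\E[Z]$. $\hfill\Box$\\

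If $\delta\,|\vbl(B)|\leq\frac12$, then $\gamma_B=2\Pr(B)$ satisfies
(ii). We call this the {\em standard choice} of $\gamma_B$.

\section{From Linear Formulas to Sparse Formulas}\label{sec-restrict}

A {\em cycle} of length $j\geq2$ consists of distinct clauses
$C_1,\dots,C_j$ and distinct variables $x_1,\dots,x_j$ with
$x_i\in\vbl(C_i)\cap\vbl(C_{i+1})$, where $C_{j+1}=C_1$. A small linear
formula may have many short cycles. In this section we remove them, at
the price of shortening the clauses by a polylogarithmic factor. We
also divide the remaining variables into two kinds, one for each stage
of the repair in Section~\ref{sec-sparse}.

\begin{definition}
  Let $r\geq3$ be an integer, $\Lambda:=\ln r$ and
  $\lambda:=\Lambda-9\ln\Lambda$. Let $G$ be a CNF each of whose
  variables is labelled {\em early} or {\em late}. A clause $C$ is
  {\em poor} if it has fewer than $r$ early variables. Its {\em weight}
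  is
  $$
  w(C):=\begin{cases}2^{1-|C|+r/2}&\text{if $C$ is poor,}\\
                     2^{1-|C|}&\text{otherwise.}\end{cases}
  $$
  We call $G$ {\em $r$-sparse} if
  \begin{itemize}
  \item[(S1)] every clause has at least $r$ late variables and at most
    $30r$ literals,
  \item[(S2)] there is no cycle of length at most $3\Lambda^7$,
  \item[(S3)] $\sum_{C\ni\ell}w(C)\leq\lambda$ for every literal $\ell$.
  \end{itemize}
\end{definition}

For a given $k$, we use the parameters
$$
h:=\lceil\ln k\rceil,\quad r:=\left\lfloor\frac{k}{\ln^8k}\right\rfloor,\quad
L:=\ln k-18\ln\ln k,\quad d:=2^{k-1}(L+1)\ .
$$
For large $k$ we have $\lambda\geq\ln k-17\ln\ln k-1\geq L+4$ and
$2d\leq k2^k$.

\begin{lemma}\label{lem-restrict}
  Let $k$ be sufficiently large, and let $F$ be a weakly linear $k$-CNF
  in which every variable occurs at most $8^k$ times. Suppose that
  every clause $C$ has a core $C^\circ\subseteq C$ of size $k-h$, and
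  that every literal lies in at most $d$ cores. Then there is an
  $r$-sparse formula $G$ whose satisfiability implies that of $F$.
\end{lemma}

\textbf{Proof.} Let $p_1:=4r/k$, $p_2:=14r/k$ and $p:=p_1+p_2$.
Independently, label each variable early with probability $p_1$, label
it late with probability $p_2$, and otherwise set it to a uniformly
random truth value. Labelled variables remain unassigned. We apply
Lemma~\ref{lem-lll} with $\delta:=e^{-r}$ to three types of bad
events.\\

{\em Type 1: a given core has no true literal and fewer than $r$ late
variables.} If $X$ is the number of late variables in the core, then
the indicator of $X<r$ is at most $4^{r-X}$. So this event has
probability at most
$$
4^r\left(\frac{1-p}2+p_1+\frac{p_2}4\right)^{k-h}
=4^r2^{h-k}\left(1-\frac{3r}k\right)^{k-h}\leq2^{-k}e^{-3r/2}\ .
$$
A variable lies in at most $2d$ cores. Hence the events of this type
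that involve a given variable have total probability at most
$ke^{-3r/2}$.\\

{\em Type 2: a given cycle of cores, of length $j\leq g:=3\Lambda^7$,
has no true literal in any of its cores.} By weak linearity, these
cores contain at least $j(k-h-j)$ distinct literals. A literal is not
true with probability $(1+p)/2$. Two complementary literals are both
not true with probability $p\leq((1+p)/2)^2$. So the event has
probability at most
$$
\left(\frac{1+p}2\right)^{j(k-h-j)}\leq\left(2^{h+g-k}e^{18r}\right)^j\ .
$$
We count the cycles of length $j$ whose first core contains a given
variable. There are at most $2d$ choices for the first core, and at
most $2kd$ for each of the next $j-2$ cores together with the variable
leading to it. There are at most $k^2$ choices for the last two
variables, and at most four cores contain both. This gives at most
$4k(k^22^k)^{j-1}$ cycles. Hence the events of this type that involve a
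given variable have total probability at most
$$
4k2^{-k}\sum_{2\leq j\leq g}\left(k^22^{h+g}e^{18r}\right)^j
=2^{-k}e^{O(rg)}=2^{-k+o(k)}\ ,
$$
because $rg\leq3k/\ln k$. Events of types 1 and 2 depend on at most
$gk$ variables, so we can make the standard choice of $\gamma_B$ for
them.\\

{\em Type 3: a given literal collects too much weight.} Fix a literal
$\ell$ that lies in some core. For a clause $C$ with $\ell\in C^\circ$,
let $u$ be the number of unassigned variables in
$C^\circ\setminus\{\ell\}$, and let $v$ be the number of early ones.
Put $Y_C:=0$ if $C\setminus\{\ell\}$ has a true literal or if $u<r-1$.
Otherwise put
$$
Y_C:=2^{-u}+2^{-u+r/2}\,\mathbf 1_{\{v<r\}}+2^{-29r}\ .
$$
Thus $Y_C\leq2^{3-r/2}$, and $Y_C$ depends only on the variables of
$C\setminus\{\ell\}$. Let $Y$ be the sum of the $Y_C$. The bad event is
$Y>\lambda$.

Using $\mathbf 1_{\{v<r\}}\leq2^{r-v}$ and taking expectations variable
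by variable, we find
$$
\E[Y_C]\leq2^{1-k}(1+p)^h\left(1+2^{3r/2}\Big(1-\frac{p_1}2\Big)^{k-h-1}
+2^{-29r}e^{18r}\right)\ .
$$
The last two terms in the large parentheses are $e^{-\Omega(r)}$, and
$ph=O(\ln^{-7}k)$. Hence $\E[Y_C]\leq2^{1-k}(1+1/\ln k)$ and
$\E[Y]\leq L+2$.

Let $Q$ be $\delta$-smooth and $q:=k^2$. Expand $Y^q$ as a sum over
sequences $C_1,\dots,C_q$. Call $C_i$ {\em fresh} if the variable of
$\ell$ is the only one it shares with earlier clauses of the sequence,
or if $i=1$. By weak linearity, each other variable of an earlier
clause lies in at most one further clause containing $\ell$. So, given
the earlier clauses, at most $kq$ choices of $C_i$ are not fresh. For
these we bound $Y_{C_i}$ by $2^{3-r/2}$. The remaining factors depend
on disjoint sets of variables, at most $kq$ in total. Therefore
$$
\E_Q[Y^q]\leq(1-\delta)^{-kq}\left(\E[Y]+kq\,2^{3-r/2}\right)^q\leq2(L+3)^q\ .
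$$
As $L+4\leq\lambda\leq\ln k$, Markov's inequality gives
$Q(Y>\lambda)\leq2e^{-k^2/\ln k}$. We take this number as $\gamma_B$.
A variable is involved in at most $k8^k$ events of this type.\\

For each variable, the sum in Lemma~\ref{lem-lll}(i) is now at most
$$
2ke^{-3r/2}+2^{-k+o(k)}+2k8^ke^{-k^2/\ln k}\ \leq\ \delta\ .
$$
So we can fix an outcome that avoids all bad events. For every $C\in F$
without a true literal, let $C'$ consist of the unassigned literals of
$C^\circ$. It has at least $r$ late variables, since no event of type 1
occurs. If it has more than $30r$ literals, cut it down to exactly
$30r$, keeping at least $r$ late variables. Let $G$ be the set of these
clauses $C'$. A satisfying assignment of $G$, together with the values
already fixed, satisfies $F$.

Property (S1) holds by construction, and (S2) holds since no event of
type 2 occurs. If $\ell\in C'$, then $w(C')\leq Y_C$: the first two
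terms of $Y_C$ cover the case that $C'$ was not cut, and the third
covers the case that it was. This proves (S3). $\hfill\Box$

\section{Sparse Formulas Are Satisfiable}\label{sec-sparse}

Throughout this section, $r$ is sufficiently large and $G$ is
$r$-sparse. We start from a uniformly random assignment. By (S3), a
given variable can be flipped without violating a new clause with
probability at least about $e^{-\lambda}=\Lambda^9/r$. So a typical
clause contains many such variables, and this is the source of the
logarithm in our bounds. We cannot repair all violated clauses at once,
since the flips would interfere. We first use the early variables, over
many rounds, to make violated clauses very rare. The late variables
then repair the rest in a single step.

\subsection{Flipping the Early Variables}

Let $T:=\lceil\Lambda^7\rceil$ and $\varepsilon:=2^{2-r}$. For
$0\leq s\leq T$ put $K_s:=s^2/\Lambda^6$ and $\eta_s:=4e^{-K_s}$. For
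$1\leq s\leq T$ put
$$
\kappa_s:=K_s-K_{s-1},\qquad\rho_s:=\frac{2T\kappa_s}r,\qquad
\zeta_s:=\min\{1,\Lambda\eta_{s-1}\}\ .
$$
Then $1/r\leq\rho_s\leq5\Lambda^8/r$ and $\zeta_s\geq e^{-2\Lambda^8}$.
In particular, $\rho_s\zeta_s\geq\varepsilon$.

Every variable $x$ receives a {\em seed}
$\xi_x=(\alpha_0(x),\tau(x),a_x,b_x)$. Here $\alpha_0(x)$ is a uniform
truth value, and $a_x,b_x$ are uniform in $[0,1]$. The {\em turn}
$\tau(x)$ is uniform in $\{1,\dots,T\}$ if $x$ is early, and is $\infty$
if $x$ is late. All these choices are independent.

A clause $C$ is {\em tight for} $x\in\vbl(C)$ if all its literals other
than that of $x$ are false. In round $s=1,\dots,T$ we obtain $\alpha_s$
from $\alpha_{s-1}$ as follows. Consider a variable $x$ with
$\tau(x)=s$, and let $\ell$ be its true literal. With tightness
referring to $\alpha_{s-1}$, we say that $x$ is
\begin{itemize}
\item {\em permitted} if no clause containing $\ell$ is tight for $x$,
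  and $a_x\leq a(\ell,s)$;
\item {\em requested} if some clause containing $\bar\ell$ is tight for
  $x$, or $b_x\leq b(\ell,s)$.
\end{itemize}
All variables with turn $s$ that are both permitted and requested are
flipped simultaneously. The {\em thresholds} $a(\ell,s),b(\ell,s)\in[0,1]$
are deterministic. We will choose them so that the following holds:
\begin{itemize}
\item[($*$)] Given $\tau(x)=s$ and $\alpha_0(x)$, the variable $x$ is
  permitted with probability $\rho_s$ and requested with probability
  $\zeta_s$.
\end{itemize}

To analyze a clause $C$, we compare this process with the {\em process
without $C$}. It runs on $G\setminus\{C\}$ with the same variables,
seeds and thresholds, and produces assignments $\alpha^C_s$.

\begin{lemma}\label{lem-couple}
  Suppose that $\alpha_t$ makes false every literal of $C$ whose
  variable has turn at most $t$. Then $\alpha_s=\alpha^C_s$ for all
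  $s\leq t$.
\end{lemma}

\textbf{Proof.} Otherwise, let $s\leq t$ be the first round in which
some variable $y$ acts differently in the two processes. Then
$y\in\vbl(C)$ and $\tau(y)=s$. If the literal of $y$ in $C$ was true,
$C$ has prevented a flip. If it was false, $C$ has caused one. In both
cases the literal is true under $\alpha_s$. As $y$ has no further turn,
it is also true under $\alpha_t$, a contradiction. $\hfill\Box$\\

The distance between two variables is the least number of clauses on a
path joining them in the variable-clause incidence graph. For
$y\in\vbl(C)$, let $N(y,C)$ be the set of variables at distance at most
$T+5$ from $y$ in $G\setminus\{C\}$. By (S2), the incidence graph is a
tree within distance $T+7$ of any variable. Information travels
distance at most one per round, and it does not pass through a variable
before the turn of that variable. This gives two locality properties.
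\begin{itemize}
\item[(L1)] The sets $N(y,C)$, $y\in\vbl(C)$, are pairwise disjoint. In
  the process without $C$, the values of $y$, and whether $y$ is
  permitted, depend only on the seeds in $N(y,C)$.
\item[(L2)] Fix $\alpha_0(x)$ and $\tau(x)>t$. For a clause $C$ with
  $x\in\vbl(C)$, the values of the variables of $C$ up to time $t$
  depend only on the seeds in the {\em branch}
  $\bigcup_{y\in\vbl(C)\setminus\{x\}}N(y,C)$. They do not change if
  another clause at $x$ is deleted. Different clauses at $x$ have
  disjoint branches.
\end{itemize}

\begin{lemma}\label{lem-early}
  The thresholds can be chosen to satisfy ($*$). With this choice, the
  following holds for all $0\leq t\leq T$, $C\in G$ and $x\in\vbl(C)$.
  In (b)--(d) we condition on an arbitrary seed $\xi_x$ with
  $\tau(x)>t$.
  \begin{itemize}
  \item[(a)] Each literal of $C$ is false under $\alpha^C_t$ with
    probability at most $\frac12+\varepsilon$.
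  \item[(b)] $C$ is tight for $x$ under $\alpha_t$ with probability at
    most $(1+1/\Lambda)2^{1-|C|}$.
  \item[(c)] Let $\ell$ be a literal of $x$. With probability at least
    $\Lambda^9/(8r)$, no clause containing $\ell$ is tight for $x$ under
    $\alpha_t$.
  \item[(d)] $C$ is violated by $\alpha_t$ with probability at most
    $\eta_tw(C)$.
  \end{itemize}
\end{lemma}

\textbf{Proof.} First observe that (b) implies (c). By (L2), the
clauses containing $\ell$ are tight for $x$ independently. Each is
tight with probability at most $\varepsilon$, and by (S3) these
probabilities add up to at most $(1+1/\Lambda)\lambda$. So none is
tight with probability at least
$e^{-(1+2/\Lambda)\lambda}\geq e^{-\lambda-2}\geq\Lambda^9/(8r)$.

We use induction on $t$. For $t=0$, statements (a), (b) and (d) are
immediate. Let $t\geq1$, and suppose that the thresholds have been
chosen and the statements proved for all earlier times. Condition on
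$\tau(x)=t$ and on the literal $\ell$ of $x$ being initially true. By
(c), no clause containing $\ell$ is tight for $x$ under $\alpha_{t-1}$
with probability at least $\rho_t$. A clause containing $\bar\ell$ is
tight for $x$ only if it is violated. By (d) and (S3), there is such a
clause with probability at most $\zeta_t$. Hence $a(\ell,t)$ and
$b(\ell,t)$ can be chosen to satisfy ($*$).\\

{\em The process without $C$.} Let $y\in\vbl(C)$ be early, and let
$\ell_y$ be its literal in $C$. Condition on $\tau(y)=s\leq t$ and on
$\alpha_0(y)$. Being permitted and being requested are independent
events by (L2). So in the full process $y$ flips with probability
$\rho_s\zeta_s$, whatever its initial value. Again by (L2), $y$ can act
differently in the process without $C$ only if $C$ is tight for $y$
under $\alpha_{s-1}$. By (b), this has probability at most
$\varepsilon$. So in the process without $C$, the flip probability is
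within $\varepsilon$ of $\rho_s\zeta_s$ for both initial values. This
proves (a) for early variables, and (a) is trivial for late ones.

Moreover, if $\ell_y$ is initially false, then $C$ has no influence on
whether $y$ is permitted. Thus, in the process without $C$,
\begin{align}
\Pr(\ell_y\text{ turns from true to false in round }s)
 &\leq\frac{\rho_s\zeta_s+\varepsilon}{2T}\leq\frac{2\kappa_s\zeta_s}r\ ,
 \label{eq-flip}\\
\Pr(\alpha_0(\ell_y)=0,\ s<\tau(y)\leq t,\ y\text{ is permitted})
 &=\sum_{s<i\leq t}\frac{\rho_i}{2T}=\frac{K_t-K_s}r\ ,
 \label{eq-permit}
\end{align}
for $1\leq s\leq t$ and $0\leq s\leq t$, respectively.\\

{\em Proof of (b).} If $C$ is tight for $x$ under $\alpha_t$, then
Lemma~\ref{lem-couple} applies, because $\tau(x)>t$. So the other
literals of $C$ are false under $\alpha^C_t$. By (L1), these events are
independent of each other and of $\xi_x$. By (a) and (S1), they all
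hold with probability at most
$(\frac12+\varepsilon)^{|C|-1}\leq(1+1/\Lambda)2^{1-|C|}$.\\

{\em Proof of (d).} For poor clauses, (d) follows from (b), since
$\eta_t2^{r/2}\geq2$. So let $C$ have at least $r$ early variables, and
suppose that $\alpha_t$ violates $C$. By Lemma~\ref{lem-couple}, the two
processes agree up to time $t$. Let $s$ be minimal such that
$\alpha_s,\dots,\alpha_t$ all violate $C$. We make two observations.

First, if $s\geq1$, then at least two literals of $C$ turn false in
round $s$. Indeed, the variable of a sole true literal would not be
permitted.

Second, every $y\in\vbl(C)$ with $s<\tau(y)\leq t$ is requested but does
not flip, so it is not permitted. Hence, in the process without $C$,
each early $y\in\vbl(C)\setminus\{x\}$ has a false literal at time $s$
and avoids the event in (\ref{eq-permit}). That event implies that
$\ell_y$ is false at time $s$. So the probability that $y$ behaves in
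this way is at most
$$
\frac12+\varepsilon-\frac{K_t-K_s}r\ \leq\
\left(\frac12+\varepsilon\right)e^{-(K_t-K_s)/(r-3)}\ .
$$

We sum over $s$ and, for $s\geq1$, over the choice of two literals that
turn false. For these two we use (\ref{eq-flip}). At least $r-3$ early
variables other than $x$ remain. We use the last estimate for them, and
(a) for the late variables. By (L1), the probability in (d) is at most
$$
\left(\frac12+\varepsilon\right)^{|C|-1}e^{-K_t}
\left(1+\sum_{s=1}^t\binom{30r}2\left(\frac{4\kappa_s\zeta_s}r\right)^2e^{K_s}\right)\ .
$$
We have $\kappa_s\leq2s/\Lambda^6$, $\zeta_s\leq4\Lambda e^{-K_{s-1}}$
and $K_s-2K_{s-1}=(2-(s-2)^2)/\Lambda^6$. So the sum over $s$ is
$$
O\Big(\Lambda^{-10}\sum_{s\geq1}s^2e^{-(s-2)^2/\Lambda^6}\Big)=O(1/\Lambda)\ .
$$
The whole expression is therefore at most
$4e^{-K_t}2^{1-|C|}=\eta_tw(C)$. $\hfill\Box$

\subsection{Flipping the Late Variables}

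From now on, truth values refer to $\alpha_T$, and we write
$\eta:=\eta_T\leq4e^{-\Lambda^8}$. A clause is {\em critical for} $x$ if
the literal of $x$ is its only true literal. To repair a violated
clause, we will flip one of its late variables $x$, together with
further late variables in the clauses critical for $x$. The next
definition describes the variables that might be flipped in this way,
and those for which it is safe.

\begin{definition}
  The following terms apply to late variables $x$ only.
  \begin{itemize}
  \item A clause $D$ with $x\in\vbl(D)$ {\em exposes} $x$ if $D$ is
    violated, or if $D$ is critical for a late variable $y\neq x$ that
    occurs in a violated clause. We call $x$ {\em exposed} if some
    clause exposes it.
  \item A clause {\em threatens} $x$ if it has at least two true
    literals, one of them belongs to $x$, and all the others belong to
    exposed variables.
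  \item $x$ is {\em clean} if no clause threatens $x$ and no clause is
    critical for $x$.
  \item $x$ is {\em good} if no clause threatens $x$ and every clause
    critical for $x$ contains a clean variable.
  \end{itemize}
\end{definition}

\begin{lemma}\label{lem-repair}
  If every violated clause contains a good variable, then $G$ is
  satisfiable.
\end{lemma}

\textbf{Proof.} Let $S$ consist of the good variables that occur in
violated clauses, together with all exposed clean variables. Every
member of $S$ is exposed, and none is threatened. Flip all variables of
$S$, and consider a clause $D$.

If $D$ was violated, it contains a member of $S$ and is now satisfied.
If $D$ had at least two true literals, they were not all flipped, since
otherwise $D$ would threaten a member of $S$. Finally, let $D$ be
critical for $x$. If $x\notin S$, then $D$ stays satisfied. If
$x\in S$, then $x$ is not clean, so it is a good variable of a violated
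clause. Hence $D$ contains a clean variable $y\neq x$. As $D$ exposes
$y$, we have $y\in S$, and flipping $y$ satisfies $D$. $\hfill\Box$\\

We need one more locality property.
\begin{itemize}
\item[(L3)] Let $y\in\vbl(D)$ be late. Each of the following events
  depends only on the seeds in $N(y,D)$: $y$ occurs in a violated clause
  other than $D$; a clause other than $D$ exposes $y$; the literal of
  $y$ in $D$ is false and $y$ is clean; the literal of $y$ in $D$ is
  false and $y$ is good.
\end{itemize}
To see this, unfold the definitions. A clause in which a variable has a
false literal neither threatens that variable nor is critical for it.
A clause with two true literals exposes no variable, and a critical
clause is not violated. So the unfolding always moves away from $D$,
and it ends within distance four of $y$. No information passes through
$y$, because $y$ is late. The values under $\alpha_T$ that we inspect
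are therefore determined by the seeds in $N(y,D)$.

\begin{lemma}\label{lem-good}
  Let $x$ be late. Given any seed $\xi_x$, the probability that $x$ is
  not good is at most $e^{-\Lambda^8/2}$.
\end{lemma}

\textbf{Proof.} We prove a sequence of estimates. Each holds for every
late variable $x$, conditioned on its seed. By
Lemma~\ref{lem-early}(d) and (S3), $x$ occurs in a violated clause with
probability at most $\Lambda\eta$.

The remaining estimates concern clauses $D$ at $x$ whose true literals
all belong to late variables. For such a clause, Lemma~\ref{lem-couple}
shows that its false literals are also false under $\alpha^D_T$. We can
thus impose one condition for each $y\in\vbl(D)\setminus\{x\}$, namely
an event from (L3), falsity under $\alpha^D_T$, or a combination of
these. By (L1) and (L3), the conditions are independent of each other
and of $\xi_x$. Each sum below ranges over the clauses containing one
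fixed literal of $x$, so that $\sum_D2^{1-|D|}\leq\Lambda$.

If $D$ exposes $x$ without being violated, then one other late variable
of $D$ occurs in a violated clause different from $D$, and the
remaining literals are false. By Lemma~\ref{lem-early}(a),
$$
\Pr(x\text{ is exposed})\leq\Lambda\eta+
\sum_D30r\cdot\Lambda\eta\left(\tfrac12+\varepsilon\right)^{|D|-2}\leq r^2\eta\ .
$$
If $D$ threatens $x$, then one other variable of $D$ is exposed by a
clause different from $D$. Each remaining variable is either exposed in
this way or has a false literal. Hence
$$
\Pr(x\text{ is threatened})\leq
\sum_D30r\cdot r^2\eta\left(\tfrac12+\varepsilon+r^2\eta\right)^{|D|-2}\leq r^4\eta\ .
$$
Together with Lemma~\ref{lem-early}(c), this gives
$$
\Pr(x\text{ is clean})\geq\frac{\Lambda^9}{8r}-r^4\eta\geq\frac{\Lambda^9}{10r}\ .
$$
A clause $D$ has at least $r-1$ late variables other than $x$. So the
probability that $D$ is critical for $x$ and has no clean variable is at
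most
$$
\left(\tfrac12+\varepsilon\right)^{|D|-1}\left(1-\frac{\Lambda^9}{10r}\right)^{r-1}
\leq2\cdot2^{1-|D|}e^{-\Lambda^9/20}\ .
$$
Altogether, $x$ is not good with probability at most
$r^4\eta+2\Lambda e^{-\Lambda^9/20}\leq e^{-\Lambda^8/2}$. $\hfill\Box$

\begin{theorem}\label{thm-sparse}
  For sufficiently large $r$, every $r$-sparse formula is satisfiable.
\end{theorem}

\textbf{Proof.} For $C\in G$, let $B_C$ be the event that every late
variable of $C$ has a false literal in $C$ and is not good. By (L1) and
(L3), these conditions are independent for different variables of $C$.
Lemma~\ref{lem-good} and (S1) give $\Pr(B_C)\leq e^{-r\Lambda^8/2}$.

By (S1) and (S3), every variable occurs in at most $\Lambda2^{30r}$
clauses. The event $B_C$ depends only on seeds within distance $T+5$ of
$\vbl(C)$. So it depends on $e^{O(r\Lambda^7)}$ seeds, and each seed is
involved in $e^{O(r\Lambda^7)}$ events. Lemma~\ref{lem-lll} applies with
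$\delta=e^{-r\Lambda^8/4}$ and the standard choice of $\gamma_B$. Hence
there are seeds for which no $B_C$ occurs. Every violated clause then
contains a good variable, and Lemma~\ref{lem-repair} finishes the proof.
$\hfill\Box$

\section{Lower Bounds}

We can now prove the bound on the number of clauses.

\begin{theorem}\label{thm-main}
  For sufficiently large $k$, every weakly linear $k$-CNF with at most
  $$
  4^{k-1}(\ln k-18\ln\ln k)^2
  $$
  clauses is satisfiable. In particular,
  $f(k)\geq(\frac14-o(1))\,4^k\ln^2k$.
\end{theorem}

\textbf{Proof.} We use the parameters of Section~\ref{sec-restrict}.
Lemma~\ref{lem-core} provides cores of size $k-h$ such that each
literal lies in at most $2^{k-1}L\sqrt{1+1/h}\leq d$ of them. The
formula has fewer than $8^k$ clauses, so Lemma~\ref{lem-restrict}
applies. The resulting $r$-sparse formula is satisfiable by
Theorem~\ref{thm-sparse}, since $r\to\infty$ with $k$. $\hfill\Box$\\

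Lemma~\ref{lem-restrict} places no bound on the size of the formula. So
the same argument gives a local criterion.

\begin{theorem}\label{thm-degree}
  For sufficiently large $k$, every weakly linear $k$-CNF in which each
  literal occurs at most $2^{k-1}(\ln k-18\ln\ln k)$ times is
  satisfiable.
\end{theorem}

\textbf{Proof.} Choose cores of size $k-h$ arbitrarily. Every literal
lies in at most $d$ cores, and every variable occurs at most
$2d\leq8^k$ times. Apply Lemma~\ref{lem-restrict} and
Theorem~\ref{thm-sparse}. $\hfill\Box$\\

Thus every unsatisfiable linear $k$-CNF has a variable with at least
$(\frac12-o(1))2^k\ln k$ occurrences. Without linearity,
$(2/e+o(1))2^k/k$ occurrences per variable suffice~\cite{gst}. The two
thresholds compared in~\cite{s10} therefore differ by a factor of
$\Omega(k\log k)$.

\section{Conclusion}

Together with the upper bound of~\cite{s10}, we now have
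$$
\left(\tfrac14-o(1)\right)4^k\ln^2k\ \leq\ f(k)\ \leq\ 4k^24^k\ .
$$
In particular, $f(k)/4^k$ tends to infinity. We have not determined its
order of growth, and we have not found an explicit unsatisfiable linear
$k$-CNF of singly exponential size.

A comparison with random formulas suggests why our argument stops here.
An average of $2^{k-1}\ln k$ occurrences per literal means $2^k\ln k/k$
clauses per variable. Asymptotically, this is the density up to which
the algorithm of~\cite{co} solves random $k$-SAT, and low-degree
algorithms are known to fail at a constant multiple of it~\cite{bh}.
This does not prove any barrier for linear formulas. It does indicate
that raising the order of the lower bound may require an argument that
is not based on local repair.

\end{document}
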